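\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{wbox}{colback=white}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Mechanism}

\title{\Large\bf Approximate Core Allocations for\\ Multiple Partners Matching Games via Euler Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple partners matching game, the players are the vertices of a graph, and a coalition earns the maximum weight of a $b$-matching among its members, with repeated edges allowed.
Xiao, Lu and Fang \cite{XLF21} proved that an allocation in the $(1-\frac{1}{l_{\min}b_{\min}})$-approximate core can be found in polynomial time, where $l_{\min}$ is the length of a shortest odd cycle and $b_{\min}\ge 1$ is the smallest capacity.
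In particular, the factor $\frac23$ is always attainable, and no larger constant is.
We give a shorter proof.
We solve one transportation problem and take alternate steps of an Euler tour in each component of the solution.
No half-integral $b$-matching has to be constructed, reduced to odd cycles or rounded.
The existence proof is self-contained apart from Euler's theorem; for the running time we use a standard transportation algorithm.

\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that firms earn money through bilateral contracts, that two firms may sign the same contract several times, and that each firm can handle only so many contracts.
The firms would like to divide their joint earnings so that no group has much to gain by leaving.

To model this, let $G=(V,E)$ be a finite simple graph with real edge weights $w$ and positive integer vertex capacities $b$.
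(A vertex of capacity zero can be deleted and paid nothing.)
Weights are rational whenever we speak of running time.
A \emph{$b$-matching} is a vector $\boldsymbol{x}\in\mathbb{Z}^E_{\ge0}$ with $\sum_{e\in\delta(i)}x_e\le b_i$ for all $i\in V$, where $\delta(i)$ is the set of edges at $i$.
The \emph{multiple partners matching game} $\Gamma_G=(N,\gamma)$ has players $N=V$, and $\gamma(S)$ is the largest weight $\sum_e w_ex_e$ of a $b$-matching in $G[S]$.
For $0<\alpha\le1$, its \emph{$\alpha$-approximate core} consists of the allocations $\boldsymbol{a}\in\mathbb{R}^N_{\ge0}$ with
\[
\sum_{i\in N}a_i\le\gamma(N)
\qquad\text{and}\qquad
\sum_{i\in S}a_i\ge\alpha\,\gamma(S)\quad\text{for all } S\subseteq N.
\]
The case $\alpha=1$ is the \emph{core}.
Already a triangle can have an empty core, so one asks how large $\alpha$ can be.

\subsection{Our contributions}

Let $b_{\min}$ be the smallest capacity and $l_{\min}$ the length of a shortest odd cycle, with $l_{\min}=\infty$ if $G$ is bipartite.
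Xiao, Lu and Fang \cite[Theorems 8, 10 and 11]{XLF21} showed that $\alpha=1-\frac{1}{l_{\min}b_{\min}}\ge\frac23$ is attainable in polynomial time, and that $\frac23$ is the integrality gap of the natural LP-relaxation.
We give a simpler proof of these results.

The proof in \cite{XLF21} solves a bipartite problem on two copies of $V$ and averages the solution to a half-integral $b$-matching.
It then removes open trails and even closed trails from the non-integral edges, checking that each operation preserves feasibility and optimality.
This leaves vertex-disjoint odd cycles, which are rounded at a loss computed from the dual solution.

We keep the bipartite problem and replace the later stages by one observation.
If unused capacity is recorded as loops, a bipartite solution is a digraph in which vertex $i$ has in-degree and out-degree $b_i$.
Each component is therefore a single closed walk, \emph{whose length is the total capacity of the component}.
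After at most one step is discarded, alternate steps of this walk form two $b$-matchings.
A loss can occur only if the walk is odd and has no loop, and such a walk has at least $l_{\min}b_{\min}$ steps.

As in \cite{XLF21}, every player gets a multiplier of its own, although the two mechanisms need not output the same allocation.
Our lemma on closed walks also verifies their allocation in a few lines (Proposition~\ref{prop:original}).

\subsection{Related work}

Paying players according to dual prices goes back to Shapley and Shubik \cite{SS71} and Owen \cite{Owen75}; see also Deng et al.\ \cite{DIN99} and the survey \cite{BBJPY22}.
Approximate cores of combinatorial games were studied by Faigle and Kern \cite{FK93}, and Du et al.\ \cite{DFLLW26} give a recent general account of their relation to integrality gaps.
The closest predecessor of \cite{XLF21} is the work of Vazirani \cite{Vazi22}, who obtained the factor $1-\frac{1}{l_{\min}}$ for $b\equiv1$.
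In that special case our closed walks are cycles and our argument is essentially his.

Two other standard routes lead to such bounds.
One describes the extreme points of the fractional polytope, following Balinski \cite{Bali65}, and so again has to establish the structure of disjoint half-integral odd cycles.
The other scales a fractional solution until it satisfies the odd-set inequalities; see \cite{AG14} for such scaling of $b$-matchings and \cite{LXF23} for edge cover games.
That route rests on Edmonds' description of the $b$-matching polytope \cite{Edmo65}.
We use neither description.

Our tools are classical.
The doubling of vertices is that of Nemhauser and Trotter \cite{NT75}, as used in \cite{Vazi22,XLF21}.
Colouring an Euler tour alternately is due to Petersen \cite{Pete91}.
Transportation problems and Euler tours also appear in exact $b$-matching algorithms, where they provide a starting solution; see Anstee \cite{Anst87} and Gabow \cite{Gabo16}.
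What we add is to run the tour through a whole component, integral part and unused capacity included, and to read the approximation factor from its length.

\section{Preliminaries}

\subsection{Fractional $b$-matchings and covers}

Dropping integrality from the definition of a $b$-matching gives a \emph{fractional $b$-matching}.
Maximizing its weight is the \emph{natural LP-relaxation}.
A \emph{fractional $w$-cover} is a vector $\boldsymbol{y}\in\mathbb{R}^V_{\ge0}$ with $y_i+y_j\ge w_{ij}$ for all $ij\in E$.
For such a $\boldsymbol{y}$ and any fractional $b$-matching $\boldsymbol{x}$ of $G[S]$,
\begin{equation}\label{eq:weak}
\sum_{ij}w_{ij}x_{ij}\le\sum_{ij}(y_i+y_j)x_{ij}\le\sum_{i\in S}b_iy_i.
\qquad\text{In particular,}\quad \gamma(S)\le\sum_{i\in S}b_iy_i .
\end{equation}
We write $b(S)=\sum_{i\in S}b_i$.

\subsection{The transportation problem}

Let $A$ consist of two arcs $(i,j)$ and $(j,i)$ of weight $w_{ij}=w_{ji}$ for each edge $ij\in E$, and a loop $(i,i)$ of weight $w_{ii}=0$ for each $i\in V$.
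The following is the textbook optimality condition for the transportation problem \cite[Chapter 21]{Schr03}.
We include the usual proof for completeness.

\begin{lemma}\label{lem:transport}
There are $\boldsymbol{f}\in\mathbb{Z}^A_{\ge0}$ and $\boldsymbol{p},\boldsymbol{q}\in\mathbb{R}^V$ such that
\begin{align}
&\textstyle\sum_j f_{ij}=\sum_j f_{ji}=b_i &&\text{for all } i\in V,\label{eq:degree}\\
&p_i+q_j\ge w_{ij},\ \text{with equality if } f_{ij}>0, &&\text{for all } (i,j)\in A.\label{eq:price}
\end{align}
\end{lemma}

\begin{proof}
The loops alone give a solution of \eqref{eq:degree}.
Choose a solution $\boldsymbol{f}\in\mathbb{Z}^A_{\ge0}$ of maximum weight.
On two copies of $V$, draw a forward arc $i'\to j''$ of length $-w_{ij}$ for each $(i,j)\in A$, and a backward arc $j''\to i'$ of length $w_{ij}$ if $f_{ij}>0$.
There is no directed cycle of negative length, since adding $1$ to $\boldsymbol{f}$ on its forward arcs and subtracting $1$ on its backward arcs would give a heavier solution.
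So the least length $d(u)$ of a walk ending at $u$ is finite.
Take $p_i=d(i')$ and $q_j=-d(j'')$.
The forward arcs give the inequalities in \eqref{eq:price}, and the backward arcs give the equalities.
\end{proof}

A minimum cost flow algorithm finds such $\boldsymbol{f},\boldsymbol{p},\boldsymbol{q}$ in polynomial time, with $b$ written in binary \cite{Orli93}.

\section{A mechanism for approximate core allocations}

We first show how to get a heavy $b$-matching from a closed walk.
Then we state the mechanism and prove that each component of $\boldsymbol{f}$ can pay its own members.

\subsection{Splitting a closed walk}

Let $T=e_1e_2\ldots e_m$ be a closed walk with steps $e_t=(v_t,v_{t+1})\in A$, indices being taken modulo $m$.
Vertices and arcs may repeat.
Each index $t$ is a \emph{visit} to $v_t$, and $w(T)=\sum_t w_{e_t}$.

\begin{lemma}\label{lem:split}
Suppose that $T$ visits each vertex $i$ at most $b_i$ times.
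Let $\lambda=0$ if $m$ is even, and $\lambda=\min_t w_{e_t}$ if $m$ is odd.
Then some $b$-matching of $G$ that uses only edges of $T$ has weight at least $\frac12(w(T)-\lambda)$.
\end{lemma}

\begin{proof}
If $m$ is odd, start the walk so that $e_m$ is a lightest step, and discard this step.
Put the remaining steps into two classes according to the parity of their index.
At each visit, a class contains at most one of the entering and the leaving step.
So each class, without its loops and with directions ignored, is a $b$-matching.
Loops weigh nothing, so the weights of these two $b$-matchings add up to $w(T)-\lambda$.
Take the heavier one.
\end{proof}

\subsection{Constructing approximate core allocations}

\begin{wbox}
\begin{alg}\label{mech}
\textbf{(Allocation by components)}
\begin{enumerate}
\item Compute $\boldsymbol{f},\boldsymbol{p},\boldsymbol{q}$ as in Lemma~\ref{lem:transport}, and put $\boldsymbol{y}=\frac12(\boldsymbol{p}+\boldsymbol{q})$.
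\item Partition $V$ into the (weakly) connected components formed by the arcs with $f_{ij}>0$.
Call a component $K$ \emph{critical} if $b(K)$ is odd and $f_{ii}=0$ for all $i\in K$.
\item Pay $a_i=\alpha_K\,b_iy_i$ to each player $i$ of each component $K$, where
\[
\alpha_K=\begin{cases}1-\frac{1}{b(K)}&\text{if $K$ is critical,}\\ 1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{alg}
\end{wbox}

\begin{lemma}\label{lem:component}
Every component $K$ satisfies $\sum_{i\in K}a_i\le\gamma(K)$ and $\alpha_K\ge1-\frac{1}{l_{\min}b_{\min}}$.
\end{lemma}

\begin{proof}
Take $f_{ij}$ copies of each arc $(i,j)$ inside $K$.
This digraph is connected, and by \eqref{eq:degree} vertex $i$ has in-degree and out-degree $b_i$.
By Euler's theorem, some closed walk $T$ uses every copy exactly once.
It visits each $i\in K$ exactly $b_i$ times, so it has $b(K)$ steps.
By \eqref{eq:price} each step $(i,j)$ has weight $p_i+q_j$, so
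\[
w(T)=\sum_{i\in K}b_i(p_i+q_i)=2\sum_{i\in K}b_iy_i .
\]
Apply Lemma~\ref{lem:split} to $T$.
If $K$ is not critical, then $T$ has even length or contains a loop, so $\lambda\le0$.
If $K$ is critical, then $\lambda$ is at most the average weight $w(T)/b(K)$ of a step.
In both cases
\[
\gamma(K)\ge\tfrac12\bigl(w(T)-\lambda\bigr)\ge\tfrac12\,\alpha_K\,w(T)=\sum_{i\in K}a_i .
\]
Finally, if $K$ is critical, then $T$ is an odd closed walk in $G$ itself and hence contains an odd cycle.
Thus $|K|\ge l_{\min}$ and $b(K)\ge l_{\min}b_{\min}$.
\end{proof}

\begin{theorem}\label{thm:main}
Mechanism~\ref{mech} outputs an allocation in the $(1-\frac{1}{l_{\min}b_{\min}})$-approximate core of $\Gamma_G$.
For rational weights it runs in polynomial time.
\end{theorem}

\begin{proof}
Let $\alpha=1-\frac{1}{l_{\min}b_{\min}}$.
Averaging \eqref{eq:price} over $(i,j)$ and $(j,i)$ gives $y_i+y_j\ge w_{ij}$, and the case $i=j$ gives $y_i\ge0$.
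So $\boldsymbol{y}$ is a fractional $w$-cover and $\boldsymbol{a}\ge\boldsymbol{0}$.
By Lemma~\ref{lem:component} and \eqref{eq:weak}, every coalition $S$ receives
\[
\sum_{i\in S}a_i\ge\alpha\sum_{i\in S}b_iy_i\ge\alpha\,\gamma(S).
\]
Since $b$-matchings in disjoint vertex sets can be combined, Lemma~\ref{lem:component} also gives
$\sum_{i\in N}a_i\le\sum_K\gamma(K)\le\gamma(N)$.

The mechanism solves one transportation problem and finds connected components.
The Euler tours, which may be exponentially long, occur only in the analysis.
\end{proof}

The odd cycles used in \cite[Example 9]{XLF21} show that the factor is sharp.

\begin{example}\label{ex:cycle}
Let $G$ be a cycle of odd length $l$ with unit weights and the same odd capacity $c$ at every vertex.
The total capacity $lc$ is odd, so $\gamma(N)\le\frac{lc-1}{2}$, while $\boldsymbol{x}\equiv\frac c2$ is a fractional $b$-matching of weight $\frac{lc}{2}$.
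The two ends of any edge form a coalition of value $c$.
Summing over these $l$ coalitions, any $\boldsymbol{a}$ in the $\alpha$-approximate core satisfies
$\alpha lc\le2\sum_{i\in N}a_i\le lc-1$.
Hence $\alpha\le1-\frac{1}{lc}$.
\end{example}

By the \emph{integrality gap} we mean the infimum of $\gamma(N)$ divided by the optimum of the natural LP-relaxation, over all instances where this optimum is positive.

\begin{theorem}\label{thm:twothirds}
Every multiple partners matching game has an allocation in its $\frac23$-approximate core, and this fails for every larger constant.
The integrality gap of the natural LP-relaxation equals $\frac23$.
\end{theorem}

\begin{proof}
As $l_{\min}b_{\min}\ge3$, Theorem~\ref{thm:main} provides the allocation.
Its proof shows that $\gamma(N)\ge\sum_ia_i\ge\frac23\sum_ib_iy_i$, and by \eqref{eq:weak} the last sum is at least the LP optimum.
Both upper bounds follow from Example~\ref{ex:cycle} with $l=3$ and $c=1$.
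\end{proof}

\subsection{Verifying the allocation of Xiao, Lu and Fang}

The proof of the main results is now complete.
We add that Lemma~\ref{lem:split} also yields the guarantee for the particular allocation in \cite[Lemma 7]{XLF21}.
Their mechanism first computes vectors $\boldsymbol{x}$ and $\boldsymbol{y}$ as below, which we take here as given.

\begin{proposition}\label{prop:original}
Let $\boldsymbol{x}$ be a maximum fractional $b$-matching such that $2\boldsymbol{x}$ is integral and the non-integral edges form vertex-disjoint odd cycles.
Let $\boldsymbol{y}$ be a fractional $w$-cover minimizing $\sum_ib_iy_i$.
Put $a_i=(b_i-\frac{1}{l_C})y_i$ if $i$ lies on one of these cycles $C$, of length $l_C$, and $a_i=b_iy_i$ otherwise.
Then $\boldsymbol{a}$ is in the $(1-\frac{1}{l'b'})$-approximate core, where $l'$ is the least length of these cycles and $b'$ is the least capacity on them.
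If there are no such cycles, the factor is $1$.
\end{proposition}

\begin{proof}
Rounding $\boldsymbol{x}$ down loses $\frac12w(C)$ on each cycle $C$ and frees one unit of capacity at each vertex of $C$.
By Lemma~\ref{lem:split} with unit capacities, we can add a matching in $C$ of weight at least $\frac12(1-\frac1{l_C})w(C)$.
The net loss on $C$ is at most $\frac{w(C)}{2l_C}\le\frac{1}{l_C}\sum_{i\in C}y_i$.
By LP duality $\boldsymbol{x}$ has weight $\sum_ib_iy_i$, so $\gamma(N)\ge\sum_ia_i$.
The coalition constraints follow from $a_i\ge(1-\frac{1}{l'b'})b_iy_i$ and \eqref{eq:weak}.
\end{proof}

\section{Concluding remarks}

The proof shows which quantity the product $l_{\min}b_{\min}$ estimates.
Let $\beta$ be the least length of an odd closed walk in $G$ that visits each of its vertices $i$ exactly $b_i$ times, with $\beta=\infty$ if there is none.
The tour of a critical component is such a walk.
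Hence Mechanism~\ref{mech} attains the factor $1-\frac1\beta$, and $\gamma(N)$ is at least $1-\frac1\beta$ times the LP optimum.
For instance, the mechanism returns a core allocation when $G$ is bipartite or all capacities are even, two cases in which the LP is known to be integral \cite{Schr03}.

For fixed $G$ and $b$ with $\beta<\infty$, this bound on the LP ratio is attained by a suitable choice of weights.
Take such a walk of length $\beta$, with vertex set $U$, and give weight $1$ to the edges of $G[U]$ and weight $0$ to all others.
Halving the number of times the walk uses each edge gives a fractional $b$-matching of weight $\frac\beta2$, whereas $\gamma(N)\le\frac{\beta-1}{2}$ because $b(U)=\beta$ is odd.

Like \cite{XLF21}, we allow an edge to be used repeatedly, and the two classes in Lemma~\ref{lem:split} may indeed repeat edges.
We make no claim about the variant of the game in which each edge can be used only once.

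\begin{thebibliography}{99}\small

\bibitem{AG14}
K.~J. Ahn and S.~Guha.
Near linear time approximation schemes for uncapacitated and capacitated $b$-matching problems in nonbipartite graphs.
In \emph{Proc.\ SODA}, 2014. Full version: arXiv:1307.4355.

\bibitem{Anst87}
R.~P. Anstee.
A polynomial algorithm for $b$-matchings: An alternative approach.
\emph{Information Processing Letters}, 24(3):153--157, 1987.

\bibitem{Bali65}
M.~L. Balinski.
Integer programming: Methods, uses, computations.
\emph{Management Science}, 12(3):253--313, 1965.

\bibitem{BBJPY22}
M.~Benedek, P.~Bir\'o, M.~Johnson, D.~Paulusma, and X.~Ye.
The complexity of matching games: A survey.
arXiv:2202.06898, 2022.

\bibitem{DIN99}
X.~Deng, T.~Ibaraki, and H.~Nagamochi.
Algorithmic aspects of the core of combinatorial optimization games.
\emph{Mathematics of Operations Research}, 24(3):751--766, 1999.

\bibitem{DFLLW26}
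D.~Du, Q.~Fang, B.~Liu, T.~Lu, and C.~Wu.
Full characterization of core for nonlinear optimization games.
arXiv:2601.13124, 2026.

\bibitem{Edmo65}
J.~Edmonds.
Maximum matching and a polyhedron with $0,1$-vertices.
\emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem{FK93}
U.~Faigle and W.~Kern.
On some approximately balanced combinatorial cooperative games.
\emph{Zeitschrift f\"ur Operations Research}, 38(2):141--152, 1993.

\bibitem{Gabo16}
H.~N. Gabow.
Data structures for weighted matching and extensions to $b$-matching and $f$-factors.
arXiv:1611.07541, 2016.

\bibitem{LXF23}
T.~Lu, H.~Xiao, and Q.~Fang.
Approximate core allocations for edge cover games.
arXiv:2308.11222, 2023.

\bibitem{NT75}
G.~L. Nemhauser and L.~E. Trotter.
Vertex packings: Structural properties and algorithms.
\emph{Mathematical Programming}, 8(1):232--248, 1975.

\bibitem{Orli93}
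J.~B. Orlin.
A faster strongly polynomial minimum cost flow algorithm.
\emph{Operations Research}, 41(2):338--350, 1993.

\bibitem{Owen75}
G.~Owen.
On the core of linear production games.
\emph{Mathematical Programming}, 9(1):358--370, 1975.

\bibitem{Pete91}
J.~Petersen.
Die Theorie der regul\"aren graphs.
\emph{Acta Mathematica}, 15:193--220, 1891.

\bibitem{Schr03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{SS71}
L.~S. Shapley and M.~Shubik.
The assignment game I: The core.
\emph{International Journal of Game Theory}, 1(1):111--130, 1971.

\bibitem{Vazi22}
V.~V. Vazirani.
The general graph matching game: Approximate core.
\emph{Games and Economic Behavior}, 132:478--486, 2022.

\bibitem{XLF21}
H.~Xiao, T.~Lu, and Q.~Fang.
Approximate core allocations for multiple partners matching games.
arXiv:2107.01442, 2021.

\end{thebibliography}
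\end{document}
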